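\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}

\title{The Gonchar--Rakhmanov--Stahl theorem for lopsided rational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential rate of best type-$(p,q)$ rational approximation is determined along every ray $p/q\to\lambda\in(0,\infty)$. The result holds on any finite union of nondegenerate continua, for functions $f$ that continue meromorphically outside a closed polar set, are not single-valued there, and (when $p<q$) vanish identically on no component. It extends the Gonchar--Rakhmanov--Stahl theorem off the diagonal and gives the rate for Zolotarev's fourth problem of type $(p,q)$. The rate comes from a minimal condenser capacity problem with a penalty on the logarithmic capacity of the domain. The same problem determines, to leading order, how many shifted solves an adaptive randomized algorithm with a given budget of matrix-vector products needs to compute $f(A)b$, in the worst case over normal matrices with spectrum in the set.
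\end{abstract}

\section{Introduction}

Iterative methods for computing $f(A)b$ are built from two operations: products $Ax$ and shifted solves $(A-\beta I)^{-1}x$. With $k$ products and $q$ solves, one can apply a rational function of type $(k+q,q)$ to $b$. Polynomial methods have $q=0$, and classical rational methods have $k=0$. When solves cost much more than products, the methods between these extremes are of interest, and the basic question is how many solves a given number of products can replace.

Batakci and Wilber~\cite{BW} raise this question for Sylvester matrix equations and call methods that ration their solves \textit{lopsided}. The error of their solver is controlled by Zolotarev's third problem of type $(p,q)$, whose decay rate along each ray was found by Levin and Saff~\cite{LS}. For an individual function, such as a sign function, a root, or a logarithm, the relevant quantity is instead the best approximation error
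\[
\rho_{p,q}(f,K)=\inf_{r\in\RR_{p,q}}\ \max_{z\in K}|f(z)-r(z)|,
\qquad \RR_{p,q}=\{P/Q:\deg P\le p,\ \deg Q\le q\},
\]
where $K$ contains the spectrum of $A$. Its decay rate is given by the Bernstein--Walsh theorem when $q=0$, and by the theorem of Gonchar, Rakhmanov, and Stahl~\cite{GR,St85,St86} when $p=q$. In this paper, we find the rate on all rays $p/q\to\lambda\in(0,\infty)$ for the class of functions in the latter theorem. We also show that, for normal matrices, no algorithm based on products and solves has a better worst-case rate.

\subsection{A model problem}
Suppose that the spectrum of $A$ lies in two disjoint compact sets $E$ and $F$, and that we want to apply the spectral projector associated with one of them. This leads to the following problem, stated for general $(p,q)$ in~\cite[Section~3.3]{BW}.

\medskip
\begin{mdframed}
\noindent\textbf{(Z4) Zolotarev's fourth problem.} Let $\sgn_{E/F}$ equal $-1$ on $E$ and $+1$ on $F$. Determine
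$\tau_{p,q}(E,F)=\rho_{p,q}(\sgn_{E/F},E\cup F)$.
\end{mdframed}
\medskip

When $p=q$, a M\"obius transformation of the values turns Z4 into the third problem~\cite{IT}. When $p\ne q$, that transformation changes the type, and the theory of~\cite{LS} no longer applies. The difficulty is geometric. For $p>q$, a good approximant is close to $-1$ on one region, close to $+1$ on a second, and exponentially large on a third, and all three regions are unknown.

\subsection{Lopsided rational approximation}
We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] $K\subset\C$ is a nonempty finite union of disjoint continua, none of which is a point.
\item[(A2)] $f$ is holomorphic near $K$, and there is a closed polar set $S\subset\Ch\setminus K$ such that every germ of $f$ on $K$ continues meromorphically along every path in $\Ch\setminus S$.
\item[(A3)] $f$ is not the restriction of one single-valued meromorphic function on $\Ch\setminus S$.
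\end{itemize}
Polar means of logarithmic capacity zero. The assumptions cover $\sgn_{E/F}$, as well as branches of $\log z$, nonintegral powers, and nonrational algebraic functions whose branch points all lie off $K$. The set $K$ need not be smooth, and its complement need not be connected.

Call a bounded open set $D\supset K$ \textit{admissible} if some holomorphic function on $D$ agrees with $f$ near $K$. Write $\capa(K,D^c)$ for the condenser capacity, normalized so that the ring $1<|z|<R$ has capacity $1/\log R$, and $\capa(\cdot)$ for logarithmic capacity. For $s\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi(s)=\inf_{D\text{ admissible}}\left\{\capa(K,D^c)+s^2\log\frac{\capa(\overline D)}{\capa(K)}\right\},
\end{equation}
and set
\begin{equation}\label{eq:cm}
c(0)=\Phi(0),\qquad c(s)=\Phi(s)-\tfrac12s\,\Phi'(s)\quad(s>0),\qquad m(s)=\tfrac12\bigl(c(s)-s\bigr).
\end{equation}

\begin{theorem}[rate on every ray]\label{thm:main}
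Assume \textup{(A1)--(A3)}.
\begin{itemize}
\item[\textup{(i)}] $\Phi$ is differentiable on $(0,\infty)$. The function $c$ is continuous and nondecreasing, with $c(s)>c(0)>0$ for $s>0$. The function $m$ is nonnegative and nonincreasing.
\item[\textup{(ii)}] For $0<\omega<1$, the equation $s=|2\omega-1|\,c(s)$ has exactly one solution $s\ge0$. Put $\G(\omega)=1/c(s)$. Let $p_n+q_n\to\infty$ and $p_n/(p_n+q_n)\to\omega$. If $p_n<q_n$ infinitely often, assume that $f$ vanishes identically on no component of $K$. Then
\[
\lim_{n\to\infty}\rho_{p_n,q_n}(f,K)^{1/(p_n+q_n)}=e^{-\G(\omega)}.
\]
\end{itemize}
\end{theorem}

At $\omega=1/2$ the penalty in~\eqref{eq:Phi} disappears, and we recover the Gonchar--Rakhmanov--Stahl rate. Part (i) shows that $\G(\omega)<\G(1/2)$ for every other $\omega$. Thus the diagonal is always the best ray for a fixed total degree. This is in contrast with Zolotarev's third problem, where the best ray can lie off the diagonal~\cite{LS}.

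Lopsidedness pays when the two operations have different costs, and $m$ gives the exchange rate. Consider adaptive randomized algorithms that receive $b$, ask for at most $k$ products $Ax$ and $q$ solves $(A-\beta I)^{-1}x$, and return a vector $y$. The vectors and shifts are arbitrary, all other computation is free and exact, and a singular solve returns nothing. Let $e_{k,q}$ be the infimum, over such algorithms, of the supremum of $\mathbb E\|y-f(A)b\|_2$ over unit vectors $b$ and normal matrices $A$ of any size with spectrum in $K$.

\begin{theorem}[products versus solves]\label{thm:query}
Assume \textup{(A1)--(A3)} and fix $s\ge0$. As $t\to\infty$, the least $q$ for which $e_{\lfloor st\rfloor,q}\le e^{-t}$ is $m(s)\,t+o(t)$.
\end{theorem}

Both theorems concern exponential rates for fixed $f$ and $K$. They do not give error bounds at a particular finite degree.

\subsection{Organization}
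Section~\ref{sec:extremal} reviews earlier work, recasts~\eqref{eq:Phi} on a Riemann surface, and proves a comparison principle. Section~\ref{sec:rates} uses it to bound $\rho_{p,q}$ from both sides and to locate the poles of near-best approximants. Section~\ref{sec:examples} treats Z4 and proves Theorem~\ref{thm:query}. Appendix~\ref{app:exist} constructs the extremal functions.

\section{An extremal problem on the Riemann surface}\label{sec:extremal}

\subsection{Rows vs.\ diagonals vs.\ rays}
The array $(\rho_{p,q})$ is known as the Walsh table. Its rows, where $q$ is fixed, are governed by meromorphic continuation into level sets of the Green function; see~\cite{Pr} for recent results. The diagonal is governed by Stahl's domain of minimal condenser capacity. The survey~\cite{Ra} describes that theory, and Baratchart, Stahl, and Yattselev~\cite{BSY} find the pole distribution of all near-best diagonal approximants when $K$ is bounded by a Jordan curve and $f$ has finitely many branches and branch points.

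Less is known along rays. Prokhorov and Saff~\cite{PS} prove upper estimates for general holomorphic functions, and nondiagonal Pad\'e sequences are discussed by Stahl~\cite{St89}. Markov functions on real intervals are accessible through orthogonal polynomials with varying weights. The general theorem of~\cite{GR} allows an external field, but it assumes that a contour with the so-called $S$-property is given, and finding one is the main obstacle to applying it~\cite{RS}. To our knowledge, even the existence of the limit in Theorem~\ref{thm:main} was open off the diagonal for the sign function on general planar sets.

We do not use orthogonal polynomials. We regard the value $\infty$ as one more branch of $f$, and the surplus degree $p-q$ as a point source on that branch. Several ideas are borrowed. Minimizing the energy of functions with disjoint supports comes from work on harmonic maps into trees and on spatial segregation~\cite{GS,CTV}, and Lemma~\ref{lem:compare} is modeled on the subharmonicity of the distance between two such maps. Passing from meromorphic functions to limiting potentials with disjoint supports is an idea of Eremenko and Sodin~\cite{ES}. Interpolating and then deleting spurious poles follows~\cite{GR}.

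\subsection{Notation and standard facts}
We write $\Delta$ for $1/(2\pi)$ times the distributional Laplacian, so that $\Delta\log|z|=\delta_0-\delta_\infty$ on $\Ch$, and $\D(a)=\frac1{2\pi}\int|\nabla a|^2$. Both are conformally invariant. The mass of a positive measure $\mu$ is $|\mu|$, and q.e.\ means outside a polar set. By convention, a function that is identically $+\infty$ on a component of its domain satisfies every inequality $\Delta a\le\lambda$ there. We use the following facts~\cite[Chapter~3]{Ho}, \cite[Chapter~3]{Ran}.
\begin{itemize}
\item[(P1)] If $\Delta a\le\lambda$ and $\Delta b\le\lambda$ for a signed measure $\lambda$, then $\Delta\min(a,b)\le\lambda$. If $a\ge0$ and $\Delta a\le0$ on a domain, then $a=0$ a.e.\ or $a$ is locally bounded below by positive constants.
\item[(P2)] A closed polar set does not disconnect a domain. If $a$ is bounded, $\lambda\ge0$, and $\Delta a\le\lambda$ off a closed polar set, then $\Delta a\le\lambda$ across that set.
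\item[(P3)] Let $a_n$ be subharmonic on a domain and locally uniformly bounded above. A subsequence either tends to $-\infty$ locally uniformly, or converges a.e.\ and in $L^1_\loc$ to a subharmonic $a$. In the second case, $\limsup a_n\le a$ everywhere, with equality q.e., and $\limsup\max_C(a_n-\phi)\le\max_C(a-\phi)$ for every compact $C$ and continuous $\phi$.
\end{itemize}
Let $g$ be the Green function of $K$ with pole at $\infty$, extended by zero. By (A1), the complement of $K$ is regular for the Dirichlet problem, so $g$ is continuous on $\C$.

We may assume that $\infty\in S$, and we put $\Omega=\Ch\setminus S$. Let $\M_0$ consist of all germs obtained from $f$ by continuation in $\Omega$. It is a possibly disconnected covering of $\Omega$ with countably many sheets, and it has at least two sheets by (A3). Adjoin one more copy $\M_\infty$ of $\Omega$, and let $\pi:\M=\M_0\sqcup\M_\infty\to\Omega$ be the projection. Define $\mathbf f:\M\to\Ch$ by evaluating germs on $\M_0$ and by $\mathbf f=\infty$ on $\M_\infty$. Over a disk in $\Omega$, different sheets carry different functions. The given branch of $f$ defines a section $\iota:N\to\M_0$ over a neighborhood $N\Subset\Omega$ of $K$.

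\subsection{Balanced functions}
A function $u\ge0$ on $\M$ is \textit{segregated} if, for almost every $z$, it is positive at no more than one point over $z$. We write $u_\infty$ for its restriction to $\M_\infty$, viewed as a function of $z$, and $U(z)=\sum_{\pi(\zeta)=z}u(\zeta)$.

A continuous segregated function $u$ is \textit{balanced}, with parameter $s\ge0$, if it has the following properties.
\begin{itemize}
\item[(B1)] $u\circ\iota=1$ on $K$, and $U=u\circ\iota$ is superharmonic near $K$.
\item[(B2)] There is a closed polar set $\Sigma$ with $S\subset\Sigma\subset\Ch\setminus K$ such that, over a neighborhood of each point outside $K\cup\Sigma$, one of the following holds:
\begin{itemize}
\item[(a)] $u$ is positive and harmonic on one sheet, and zero on the others;
\item[(b)] in a holomorphic coordinate $x+iy$ centered at the point, $u=x^+$ on one sheet, $u=x^-$ on a second, and $u=0$ on the others. Here $x^\pm=\max(\pm x,0)$.
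\end{itemize}
\item[(B3)] $U-sg$ is bounded. If $s>0$, then $U=u_\infty>0$ near $\infty$.
\end{itemize}
We call the arcs $x=0$ in (b) \textit{interfaces}, and the components of $\{U>0\}\setminus\Sigma$ \textit{cells}. One should think of $e^{-tu}$ as the distance from a good approximant to the various branches of $\mathbf f$.

Near $K$, the measure $\nu=-\Delta U$ is positive and supported on $K$. It has no atoms, since $U$ is bounded there. By (P2), $U-sg$ is a bounded subharmonic function on $\Ch\setminus K$. We denote its Riesz measure by $2\sigma$. This measure is finite, charges no polar set, and vanishes near $K$. In case (b), $\Delta x^+=\Delta x^-=\sigma$. On the whole sphere,
\begin{equation}\label{eq:DU}
\Delta U=2\sigma-\nu-s\delta_\infty,\qquad\text{and hence}\qquad 2|\sigma|=|\nu|+s.
\end{equation}
The local forms and (P2) also give
\begin{equation}\label{eq:Du}
\Delta u\le\pi^*\sigma\ \text{ on }\M,\qquad
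\Delta u_\infty=\sigma-\sigma_0-s\delta_\infty\ \text{ on }\Ch,
\end{equation}
where $\pi^*\sigma$ is the copy of $\sigma$ on each sheet, and $\sigma_0$ is the restriction of $\sigma$ to the interfaces whose two sheets both lie in $\M_0$. In particular, $|\sigma|-s=|\sigma_0|\ge0$.

Balanced functions arise by minimizing
\[
J_s(u)=\D(u|_{\M_0})+\D(u_\infty-sg)
\]
over all segregated $u\in H^1_\loc(\M)$ with $u\circ\iota=1$ q.e.\ on $K$. Truncating $u$ at $1$ on $\M_0$ and at $sg$ on $\M_\infty$ does not increase $J_s$. By a \textit{minimizer} we always mean one with $u|_{\M_0}\le1$ and $u_\infty\le sg$.

\begin{proposition}\label{prop:exist}
For each $s\ge0$, a minimizer exists and $\min J_s=\Phi(s)$. Every minimizer is balanced with parameter $s$ and satisfies $|\nu|=\D(u|_{\M_0})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\subsection{A comparison principle}
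Fix a balanced function $u$. A \textit{competitor} for $u$ is a pair $(v,\mu)$, consisting of a segregated function $v:\M\to[0,\infty]$ and a finite positive measure $\mu$ on $\Ch$, such that
\begin{gather}
\Delta v\le\pi^*\mu\ \text{ on }\M,\qquad \Delta v_\infty\le\mu-s\delta_\infty\ \text{ on }\Ch,\label{eq:C1}\\
\Delta\min(U,v\circ\iota)\le\mu-\nu\ \text{ near }K.\label{eq:C2}
\end{gather}
In Section~\ref{sec:rates}, competitors will be limits of rational functions, and $|\mu|$ will be their scaled degree.

\begin{lemma}\label{lem:compare}
Every competitor satisfies $|\mu|\ge|\sigma|$.
\end{lemma}
\begin{proof}
Put $w(z)=\sum_{\pi(\zeta)=z}\min(u(\zeta),v(\zeta))$, so that $0\le w\le U$. We claim that
\begin{equation}\label{eq:w}
\Delta w\le\mu+\sigma-\nu-s\delta_\infty\quad\text{on }\Ch.
\end{equation}
Near $K$, this is~\eqref{eq:C2}. Near a point of type (a), and near $\infty$ if $s>0$, only one sheet contributes to $w$, and the claim follows from~\eqref{eq:C1} and (P1). Near a point of type (b), number the sheets so that $u_1=x^+$ and $u_2=x^-$. Since $\min(u_1,u_2)=\min(v_1,v_2)=0$ a.e.,
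\begin{equation}\label{eq:cross}
w=\min(u_1,v_1)+\min(u_2,v_2)=\min(u_1+v_2,\ u_2+v_1).
\end{equation}
Both functions in the last minimum have Laplacian at most $\sigma+\mu$, so (P1) applies again. The remaining points lie in $\Sigma$, and $w$ is bounded near them, so (P2) completes the proof of~\eqref{eq:w}. Testing against the constant $1$ and using~\eqref{eq:DU} gives $0\le|\mu|+|\sigma|-2|\sigma|$.
\end{proof}

We also need the case of equality. Over a cell $G$, the points where $u>0$ form a continuous section of $\M$. Let $V$ denote $v$ along this section, so that $w=\min(U,V)$ on $G$. Call $G$ \textit{weak} if $V<U$ a.e.\ on $G$, and \textit{strong} if $V>U$ a.e.\ on $G\setminus K$.

\begin{lemma}\label{lem:equal}
Let $(v,\mu)$ be a competitor with $|\mu|=|\sigma|$. Suppose that $\Delta(v\circ\iota)\le\mu-\nu$ near $K$, or that $\Ch\setminus K$ is connected. Then one of the following holds.
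\begin{itemize}
\item[\textup{(1)}] $\mu=\sigma$ and $v\ge u$ a.e., with $v=u$ a.e.\ over $\Omega\setminus K$.
\item[\textup{(2)}] Every cell is weak or strong, and every interface has a weak cell on one side and a strong cell on the other. On a weak cell, $U-V$ is locally bounded below by positive constants.
\end{itemize}
\end{lemma}
\begin{proof}
The two sides of~\eqref{eq:w} have the same mass, so they are equal. On a cell $G$, the nonnegative function $U-w$ therefore has Laplacian $-\mu\le0$. By (P1), either $V\ge U$ a.e.\ on $G$, or $G$ is weak with the stated lower bound.

The nonnegative function $V-w$ has nonpositive Laplacian on $G\setminus K$, and on all of $G$ under the first hypothesis. Under the second hypothesis, $G\setminus K$ is connected, by Janiszewski's theorem for the disjoint compact sets $K\cap G$ and $\Ch\setminus G$. In both cases, either $G$ is strong or $V\le U$ a.e.\ on $G\setminus K$.

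Now take a coordinate square of type (b), with $\{x>0\}$ in a cell $G_1$ and $\{x<0\}$ in a cell $G_2$, possibly the same one. By~\eqref{eq:cross}, the function $a=u_1+v_2-w$ is nonnegative, and $\Delta a\le0$. On $\{x<0\}$ it equals $V-w$. On $\{x>0\}$ it equals $(U-w)+v_2$, which is positive exactly where $U-w$ is, because $v_2>0$ forces $w=0$ there. Applying (P1) to $a$ shows that $G_1$ is weak if and only if $G_2$ is strong. The same holds with the cells exchanged.

Since $\Ch\setminus\Sigma$ is connected, either (2) holds or no cell is weak or strong. In the latter case $w=U$, and comparing~\eqref{eq:DU} with the equality in~\eqref{eq:w} gives $\mu=\sigma$. The rest of (1) follows because $v$ is segregated and $U>0$ a.e.
\end{proof}

\begin{proposition}\label{prop:mass}
Theorem~\ref{thm:main}\textup{(i)} holds. Moreover, every balanced function with parameter $s$ has
\[
|\nu|=c(s),\qquad|\sigma|=m(s)+s,\qquad|\sigma_0|=m(s).
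\]
\end{proposition}
\begin{proof}
Let $u$ and $u'$ be balanced with parameters $s\ge s'$. By~\eqref{eq:Du}, the pair $(u',\sigma'+(s-s')\delta_\infty)$ satisfies~\eqref{eq:C1}. For $\delta>0$, the function $\min(U,U'+\delta)$ is superharmonic on a fixed neighborhood of $K$ and equals $U$ on a smaller one. Its Laplacian is thus at most $-\nu$, and letting $\delta\to0$ gives~\eqref{eq:C2}. By Lemma~\ref{lem:compare}, $|\sigma'|-s'\ge|\sigma|-s$. In view of~\eqref{eq:DU}, $|\nu|$ is therefore a function $\tilde c(s)$ of $s$ alone, and $\tilde c(s)-s=2|\sigma_0|$ is nonnegative and nonincreasing.

The function $\Psi(y)=\Phi(\sqrt y)$ is an infimum of affine functions, so it is concave. Let $u$ be a minimizer for some $s>0$. Multiplying $u_\infty$ by $\sqrt y/s$ and using Proposition~\ref{prop:exist}, we obtain
\[
\Psi(y)\le\tilde c(s)+y\,\frac{\Phi(s)-\tilde c(s)}{s^2}\qquad(y\ge0),
\]
with equality at $y=s^2$. Thus $\tilde c(s)$ is the intercept of a supporting line of $\Psi$ at $s^2$, while $\tilde c(0)=\Psi(0)$. It follows that $\tilde c$ is nondecreasing, and so it is $1$-Lipschitz. The slopes of these supporting lines then vary continuously. Hence $\Psi$ is differentiable on $(0,\infty)$, and $\tilde c(s)=\Psi(s^2)-s^2\Psi'(s^2)=c(s)$.

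If $c(0)=0$, a minimizer of $J_0$ is constant on each component of $\M_0$. Each component meets $\iota(K)$, so $u=1$ on $\M_0$, which contradicts segregation and (A3). If $c(s)=c(0)$ for some $s>0$, replacing $u_\infty$ by $0$ in a minimizer of $J_s$ gives a minimizer of $J_0$. It vanishes over a neighborhood of $\infty$, which contradicts (B2).
\end{proof}

\section{Convergence rates and the location of poles}\label{sec:rates}

Throughout this section, $t_n\to\infty$, and $p_n\ge q_n$ are nonnegative integers with
\begin{equation}\label{eq:scale}
(p_n-q_n)/t_n\to s\in[0,\infty),\qquad q_n/t_n\to\hat m\in[0,\infty),
\end{equation}
unless stated otherwise. We fix a minimizer $u$ of $J_s$, with its measures $\nu$, $\sigma$, and $\sigma_0$.

\subsection{Limits of rational functions}
Let $P_n$ and $Q_n$ be polynomials, not both zero, of degrees at most $p_n$ and $q_n$. They may have common zeros. Put $r_n=P_n/Q_n$ and
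\[
L_n=\frac{\log(|P_n|^2+|Q_n|^2)}{2t_n},\qquad
\mu_n=\Delta L_n+\frac{p_n}{t_n}\delta_\infty,\qquad
v_n=\frac1{t_n}\log\frac1{\chi(\mathbf f,r_n\circ\pi)},
\]
where $\chi(a,b)=|a-b|(1+|a|^2)^{-1/2}(1+|b|^2)^{-1/2}\le1$ is the chordal metric. Then $v_n\ge0$, and $\mu_n$ is a positive measure on $\Ch$ of mass $p_n/t_n$. We scale $(P_n,Q_n)$ so that $\max_{|z|\le1}L_n=0$. The maximum principle then gives $L_n\le(p_n/t_n)\log^+|z|$.

\begin{lemma}\label{lem:limit}
Along a subsequence, $L_n\to L$ in $L^1_\loc(\C)$, $\mu_n\to\mu$ weak$^*$, and $v_n\to v$ a.e. The last convergence also holds in $L^1_\loc$ on each component of $\M$ where $v\not\equiv\infty$, with $\M_\infty$ regarded as the whole sphere. The function $v$ is segregated, $|\mu|=\hat m+s$, and~\eqref{eq:C1} holds.
\end{lemma}
\begin{proof}
The claims about $L_n$ and $\mu_n$ follow from (P3) and weak$^*$ compactness. On a disk in $\M$, write $\mathbf f=f_1/f_0$ with $f_0,f_1$ holomorphic and without common zeros. Then
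\begin{equation}\label{eq:vn}
v_n=L_n-\ell_n+\frac{\log(|f_0|^2+|f_1|^2)}{2t_n},\qquad
\ell_n=\frac{\log|Q_nf_1-P_nf_0|}{t_n}.
\end{equation}
The last term in $v_n$ tends to zero with all its derivatives. The function $\ell_n$ is subharmonic or identically $-\infty$, and $\ell_n\le L_n+o(1)$. Applying (P3) on countably many disks gives the convergence of $v_n$ and the inequality $\Delta v\le\pi^*\mu$.

On $\M_\infty$, we have $v_n=L_n-t_n^{-1}\log|Q_n|$, which is defined on all of $\Ch$ and has Laplacian at most $\mu_n-t_n^{-1}(p_n-q_n)\delta_\infty$. The same argument applies, after subtracting $(p_n/t_n)\log|z|$ from both terms near $\infty$, and gives the second part of~\eqref{eq:C1}.

Finally, two different branches $\mathbf f_i,\mathbf f_j$ over a disk agree only on a discrete set. Elsewhere, the triangle inequality gives $\min(v_{n,i},v_{n,j})\le t_n^{-1}\log\bigl(2/\chi(\mathbf f_i,\mathbf f_j)\bigr)\to0$.
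\end{proof}

\subsection{How many poles are necessary?}
The lower bound needs only that the error be small on most of $K$.

\begin{proposition}\label{prop:lower}
Suppose that $r_n\in\RR_{p_n,q_n}$ and that, for every $\delta>0$,
\begin{equation}\label{eq:inmeasure}
\nu\bigl\{z\in K:\ |f(z)-r_n(z)|>e^{-(1-\delta)t_n}\bigr\}\to0.
\end{equation}
Then $\hat m\ge m(s)$.
\end{proposition}
\begin{proof}
We show that the pair $(v,\mu)$ from Lemma~\ref{lem:limit} is a competitor. On a fixed small neighborhood of $K$, let $w_n=\min(U,v_n\circ\iota+2\delta)$. By~\eqref{eq:vn} and (P1), $\Delta w_n\le\lambda_n$ for positive measures $\lambda_n\to\mu$. On the open set $O_n=\{v_n\circ\iota+2\delta>U\}$, we have $\Delta w_n=-\nu$. Therefore
\[
\Delta w_n\le\lambda_n-\nu|_{O_n}.
\]
Since $\chi(f,r_n)\le|f-r_n|$ and $U=1$ on $K$, condition~\eqref{eq:inmeasure} gives $\nu(K\setminus O_n)\to0$. Letting $n\to\infty$ and then $\delta\to0$ proves~\eqref{eq:C2} by bounded convergence. Lemma~\ref{lem:compare} and Proposition~\ref{prop:mass} now give $\hat m+s\ge m(s)+s$.
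\end{proof}

\subsection{Constructing near-best approximants via interpolation}
Let $\mathcal H$ be the set of continuous functions $H$ on $\C$ that are harmonic off $K$, equal $1$ or $-1$ on each component of $K$, and have $H-sg$ or $H+sg$ bounded. By the maximum principle, $\mathcal H$ is finite. It depends only on $K$ and $s$.

We say that $u$ is \textit{two-colored} if $U=|H|$ for some $H\in\mathcal H$. This holds in case (2) of Lemma~\ref{lem:equal}. Indeed, the function that equals $U$ on strong cells and $-U$ on weak cells is harmonic across every interface, and it extends across $\Sigma\setminus\{\infty\}$ by (P2).

\begin{lemma}\label{lem:interp}
If $u$ is not two-colored and $\hat m=m(s)$, then $\rho_{p_n,q_n}(f,K)\le e^{-t_n+o(t_n)}$.
\end{lemma}
\begin{proof}
We have $(p_n+q_n+1)/t_n\to c(s)=|\nu|$. Choose $p_n+q_n+1$ nodes on $K$ whose counting measures, divided by $t_n$, converge weak$^*$ to $\nu$. Counting dimensions, there is a nonzero pair $(P_n,Q_n)$ such that $Q_nf-P_n$ vanishes at the nodes, with multiplicity. It suffices to prove the bound along a subsequence of any given subsequence, so we pass to the limit in Lemma~\ref{lem:limit}.

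Near $K$, take $f_1=f$ and $f_0=1$ in~\eqref{eq:vn}. The zeros at the nodes give $\Delta(v\circ\iota)\le\mu-\nu$, and~\eqref{eq:C2} follows from (P1). Since $|\mu|=|\sigma|$, Lemma~\ref{lem:equal} applies, and case (2) is excluded. Thus $\mu=\sigma$ and $v\ge u$.

Fix $0<\delta<1$ and a neighborhood $N_1\subset N$ of $K$ on which $u\circ\iota>1-\delta$. There $\mu=0$, so $L$ is harmonic, and $v_\infty=0$ by segregation. Consequently $t_n^{-1}\log|Q_n|\to L$ in $L^1_\loc(N_1)$. Also, $\lim\ell_n\le L-1+\delta$ a.e.\ on $N_1$. If $K\subset N_2\Subset N_1$ with $N_2$ open, then (P3) gives
\begin{equation}\label{eq:num}
t_n^{-1}\log|Q_nf-P_n|\le L-1+2\delta\quad\text{on $N_2$, for large $n$.}
\end{equation}

Let $Z_n$ be the monic factor of $Q_n$ that contains its zeros in $N_2$. Its degree is $o(t_n)$, because $L$ is harmonic on $N_1$. The harmonic functions $t_n^{-1}\log|Q_n/Z_n|$ therefore converge to $L$ in $L^1_\loc(N_2)$, and hence locally uniformly. By Cartan's lemma, for each $\kappa>0$ we have $|Z_n|\ge(\kappa/e)^{\deg Z_n}$ outside disks whose radii sum to at most $2\kappa$.

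Choose $\phi\in C_c^\infty(N_2)$ with $\phi=1$ on $K$, and a compact interval in $(0,1)$, of positive length, consisting of regular values of $\phi$. For small fixed $\kappa$, this interval contains a value $y_n$ whose level set $\Gamma_n=\{\phi=y_n\}$ misses the disks. The $\Gamma_n$ have bounded length and stay a fixed distance from $K$. By~\eqref{eq:num}, $|f-r_n|\le e^{-(1-3\delta)t_n}$ on $\Gamma_n$ for large $n$.

Let $\tilde r_n$ be $r_n$ minus its principal parts at the poles in $\{\phi>y_n\}$. Since $p_n\ge q_n$, we have $\tilde r_n\in\RR_{p_n,q_n}$. For $z\in K$, Cauchy's formula gives
\[
f(z)-\tilde r_n(z)=\frac1{2\pi i}\int_{\Gamma_n}\frac{f(\zeta)-r_n(\zeta)}{\zeta-z}\,d\zeta=O\bigl(e^{-(1-3\delta)t_n}\bigr).
\]
As $\delta$ is arbitrary, the lemma follows.
\end{proof}

Two-colored functions do occur, as Section~\ref{sec:z4} shows. We avoid them by adding to $f$ a function with a very short branch cut.

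\begin{proposition}\label{prop:upper}
If $\hat m>m(s)$, then $\rho_{p_n,q_n}(f,K)\le e^{-t_n+o(t_n)}$.
\end{proposition}
\begin{proof}
Choose $a\in\Omega\setminus K$ so close to $K$ that $|H(a)|>sg(a)$ for every $H\in\mathcal H$. For small $\epsilon>0$, the disk $B_\epsilon=\{|z-a|\le\epsilon\}$ lies in $\Omega\setminus K$. Outside this disk, let
\[
h_\epsilon(z)=\log\Bigl(1-\frac\epsilon{z-a}\Bigr)=-\sum_{j\ge1}\frac1j\Bigl(\frac\epsilon{z-a}\Bigr)^j.
\]
The function $f_\epsilon=f+h_\epsilon$ satisfies (A2) and (A3), with singular set $S\cup\{a,a+\epsilon\}$.

A minimizer for $f_\epsilon$ cannot be two-colored. Otherwise $U=|H|>sg\ge u_\infty$ on a punctured disk about $a$, and the points where $u>0$ would define a single-valued branch of $f_\epsilon$ there. No such branch exists, since every branch of $f$ is single-valued near $a$.

If $D$ is admissible for one of $f$ and $f_\epsilon$, then $D\setminus B_\epsilon$ is admissible for the other. By subadditivity of capacity, $|\Phi_\epsilon-\Phi|\le\capa(K,B_\epsilon)\to0$. Both functions are concave and differentiable in $s^2>0$, so their derivatives converge too. Hence $m_\epsilon(s)\to m(s)$ for every $s\ge0$.

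Fix $\delta>0$ with $m(s)+2\delta<\hat m$. Choose $\epsilon$ so small that $m_\epsilon(s)<m(s)+\delta$ and that the first $\lceil\delta t_n\rceil$ terms of the series approximate $h_\epsilon$ on $K$ to within $e^{-t_n}$. Lemma~\ref{lem:interp} gives approximants to $f_\epsilon$ of type $(q_n'+p_n-q_n,\,q_n')$, where $q_n'=\lfloor m_\epsilon(s)t_n\rfloor$. Subtracting the truncated series gives approximants to $f$ with error at most $e^{-t_n+o(t_n)}$. They belong to $\RR_{p_n,q_n}$ for large $n$, since $q_n'+\lceil\delta t_n\rceil\le q_n$.
\end{proof}

\subsection{The rate along a ray}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Put $\theta=|2\omega-1|<1$. By part (i), the function
\[
\gamma\mapsto\frac{1-\theta}{2\gamma}-m\Bigl(\frac\theta\gamma\Bigr)
\]
is continuous and strictly decreasing on $(0,\infty)$, from $+\infty$ to $-m(0)<0$. It vanishes exactly when $1/\gamma=c(\theta/\gamma)$. This proves the existence and uniqueness of $s$, and shows that the zero is $\G(\omega)$.

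By splitting the sequence, we may treat $p_n\ge q_n$ and $p_n<q_n$ separately. In the first case, take $t_n=\gamma(p_n+q_n)$. Then~\eqref{eq:scale} holds with parameter $\theta/\gamma$ and $\hat m=(1-\theta)/(2\gamma)$. For $\gamma<\G(\omega)$, Proposition~\ref{prop:upper} gives $\rho_{p_n,q_n}\le e^{-t_n+o(t_n)}$. For $\gamma>\G(\omega)$, Proposition~\ref{prop:lower} rules out $\rho_{p_n,q_n}<e^{-t_n}$ along any subsequence. This proves the limit.

In the second case, let $\Pi$ be the monic polynomial, of degree $d$, whose zeros are those of $f$ on $K$, with multiplicity. The function $f^\dagger=\Pi/f$ has no zeros on $K$ and satisfies (A2) and (A3). It has the same covering and section as $f$, so it has the same $\Phi$ by Proposition~\ref{prop:exist}. The map $r\mapsto\Pi/r$ gives $\rho_{p_n,q_n}(f,K)=O\bigl(\rho_{q_n,p_n-d}(f^\dagger,K)\bigr)$, and the upper bound follows from the first case.

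Conversely, suppose that $r_n\in\RR_{p_n,q_n}$ and $|f-r_n|\le e^{-t_n}$ on $K$ along a subsequence. Then $\Pi/r_n\in\RR_{q_n+d,p_n}$, and $|f^\dagger-\Pi/r_n|=O(e^{-t_n})$ at each point of $K$ where $f\ne0$. Since $\nu$ has no atoms,~\eqref{eq:inmeasure} holds for $f^\dagger$. Proposition~\ref{prop:lower} gives $\gamma\le\G(1-\omega)=\G(\omega)$.
\end{proof}

\subsection{Where do the poles go?}
The poles of an approximant are the shifts of the corresponding method. When $K$ does not separate the plane, attaining the optimal rate determines their distribution.

\begin{theorem}\label{thm:poles}
Assume \textup{(A1)--(A3)} and that $\Ch\setminus K$ is connected. Let $p_n\ge q_n$, $\omega$, and $s$ be as in Theorem~\ref{thm:main}\textup{(ii)}. If $r_n\in\RR_{p_n,q_n}$ satisfies $(\max_K|f-r_n|)^{1/(p_n+q_n)}\to e^{-\G(\omega)}$, then the counting measures of the finite poles of $r_n$, divided by $q_n$, converge weak$^*$ to $\sigma_0/m(s)$.
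\end{theorem}
\begin{proof}
Take $t_n=\G(\omega)(p_n+q_n)$, so that $\hat m=m(s)>0$, and write $r_n=P_n/Q_n$ in lowest terms. By the proof of Proposition~\ref{prop:lower}, every limit $(v,\mu)$ is a competitor, and $|\mu|=|\sigma|$. We rule out case (2) of Lemma~\ref{lem:equal}.

Suppose that a weak cell contains a component $K_1$ of $K$. Near $K_1$, the functions $\ell_n=t_n^{-1}\log|Q_nf-P_n|$ converge in $L^1_\loc$ to a subharmonic $\ell$, and $L\le\ell+U-\delta$ a.e.\ for some $\delta>0$. Taking means over small disks shows that this holds at every point. On $K_1$ we also have $\ell_n\le L_n-1+o(1)$, so $\ell\le L-1$ q.e.\ by (P3). Thus $L=-\infty$ q.e.\ on $K_1$, which is impossible because $K_1$ is not polar.

By the maximum principle for bounded harmonic functions, every cell meets $K$, except for the cell near $\infty$ when $s>0$. In case (2), every interface would therefore border that cell. This gives $\sigma_0=0$, contrary to $m(s)>0$. So case (1) holds, and $\mu=\sigma$ and $v_\infty=u_\infty$. On $\C$, we conclude from~\eqref{eq:Du} that
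\[
t_n^{-1}\Delta\log|Q_n|=\mu_n-\Delta v_{n,\infty}\to\sigma-\Delta u_\infty=\sigma_0.
\]
No mass escapes to $\infty$, since $q_n/t_n\to|\sigma_0|$.
\end{proof}

\section{Applications and examples}\label{sec:examples}

\subsection{Example 1: Zolotarev's fourth problem}\label{sec:z4}
Let $E$ and $F$ be disjoint sets that each satisfy (A1). Theorem~\ref{thm:main} gives $\tau_{p,q}^{1/(p+q)}\to e^{-\G(\omega)}$ as $p+q\to\infty$ with $p/(p+q)\to\omega\in(0,1)$. The admissible sets in~\eqref{eq:Phi} are those in which no component meets both $E$ and $F$.

By Proposition~\ref{prop:mass}, any balanced function determines $c(s)$, whether or not it was found by minimization. This yields a closed form near the diagonal. Let $h$ be continuous on $\Ch$ and harmonic off $E\cup F$, with $h=1$ on $E$ and $h=0$ on $F$. Then $\eta=h(\infty)$ is the share of the equilibrium measure of $E\cup F$ that lies on $E$.

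\begin{proposition}\label{prop:z4}
If $\eta\ne1/2$, then for all $\omega$ sufficiently close to $1/2$,
\[
\G(\omega)=\frac{1-|2\eta-1|\,|2\omega-1|}{4\capa(E,F)}.
\]
\end{proposition}
\begin{proof}
Exchanging $E$ and $F$ if necessary, assume that $\eta>1/2$. The surface $\M$ has three sheets, with values $-1$, $+1$, and $\infty$. Let $H=2h-1-sg$. For all small $s\ge0$, $H$ is positive on a fixed large circle surrounding $E\cup F$. Hence $F$ lies in bounded components of $\{H<0\}$.

Set $u=|H|$ on the sheet $-1$ over $\{H>0\}$, on the sheet $+1$ over the bounded components of $\{H<0\}$, and on the sheet $\infty$ over the unbounded component, if there is one. Set $u=0$ elsewhere. The maximum principle gives $U\le1$ near $E\cup F$, so (B1) holds. Property (B3) is clear, and (B2) holds with $\Sigma$ consisting of $\infty$ and the critical points of $H$ on $\{H=0\}$. Thus $u$ is balanced.

Since $-\Delta h(E)=\Delta h(F)=\capa(E,F)$, $\Delta g(E)=\eta$, and $\Delta g(F)=1-\eta$, we find
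\[
c(s)=|\nu|=-\Delta H(E)+\Delta H(F)=4\capa(E,F)+(2\eta-1)s.
\]
Substituting $s=|2\omega-1|\,c(s)$ gives the formula.
\end{proof}

In this range, $m(s)=2\capa(E,F)-\min(\eta,1-\eta)\,s$. Each product therefore replaces a fixed fraction of a solve, and the fraction is the smaller of the two equilibrium masses.

\subsection{Example 2: Functions of matrices}
To pass from rational functions to arbitrary algorithms, we adapt the Krylov simulation argument for matrix-vector products~\cite{Chewi,DEM,Sh} to include solves.

\begin{lemma}\label{lem:sim}
We have $e_{k,q}\le\rho_{k+q,q}(f,K)$. For every finitely supported probability measure $\lambda$ on $K$,
\[
e_{k,q}\ge2^{-3/2}\inf_{r\in\RR_{k+q,q}}\|f-r\|_{L^2(\lambda)}.
\]
\end{lemma}
\begin{proof}
Let $r\in\RR_{k+q,q}$ have no poles on $K$. Dividing by a power of $1-z/\beta$ with $\beta$ large changes $r$ arbitrarily little on $K$, so we may assume that its denominator has degree $q$. Its partial fraction expansion then evaluates $r(A)b$ with $k$ products and $q$ solves. This proves the upper bound.

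For the lower bound, write $\lambda=\sum_{i=1}^l\lambda_i\delta_{z_i}$, and put $T=k+q+1$ and $d=4lT$. Let
\[
A_0=\operatorname{diag}(z_1,\dots,z_l)\otimes I_d,\qquad b_0=\sum_i\sqrt{\lambda_i}\,\mathbf e_i\otimes\mathbf e_1.
\]
Give the algorithm $A=W^*A_0W$ and $b=W^*b_0$, where $W$ is a Haar unitary matrix. It suffices to bound the average error for each value of the algorithm's internal randomness.

Let $\mathcal V$ be the span of $b$ and all query vectors and answers so far. We expose $W$ only on $\mathcal V$. Given what has been exposed, $W$ acts from $\mathcal V^\perp$ to $(W\mathcal V)^\perp$ as a Haar isometry. Let $\xi_1,\dots,\xi_T$ be independent standard complex Gaussian vectors, and regard the output $y$ as the $T$th query vector. If the $j$th query vector has a nonzero component in $\mathcal V^\perp$, we may generate the image of that component as a multiple of the projection of $\xi_j$ onto $(W\mathcal V)^\perp$. The image of the answer is $A_0$ or $(A_0-\beta I)^{-1}$ applied to the image of the query.

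Let $\mathcal J$ be the smallest $A_0$-invariant subspace containing all the $\xi_j$. By induction, after $j$ queries,
\[
W\mathcal V\subset\{P(A_0)Q(A_0)^{-1}b_0:\deg P\le j\}+\mathcal J,
\]
where $Q$ is the product of the factors $z-\beta$ over the nonsingular solves so far. Hence $Wy\in r(A_0)b_0+\mathcal J$ for some $r\in\RR_{k+q,q}$.

The space $\mathcal J$ is the direct sum of uniformly distributed $T$-dimensional subspaces of the $l$ eigenspaces. By Markov's inequality, with probability at least $1-2lT/d=1/2$, every $\mathbf e_i\otimes\mathbf e_1$ has squared distance at least $1/2$ from $\mathcal J$. On this event, $\|y-f(A)b\|_2^2\ge\frac12\sum_i\lambda_i|f(z_i)-r(z_i)|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $\hat m>m(s)$. By continuity, $\hat m/(1+\delta)>m(s/(1+\delta))$ for small $\delta>0$. Proposition~\ref{prop:upper}, applied with $(1+\delta)t$ in place of $t_n$, and Lemma~\ref{lem:sim} show that $\lfloor\hat mt\rfloor$ solves suffice for large $t$.

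Conversely, suppose that $e_{k_n,q_n}\le e^{-t_n}$, where $k_n/t_n\to s$ and $q_n/t_n\to\hat m<\infty$. Fix a large $n$, and take finitely supported probability measures on $K$ that converge weak$^*$ to $\nu/|\nu|$. For each of them, Lemma~\ref{lem:sim} gives a function in $\RR_{k_n+q_n,q_n}$ with $L^2$ error at most $3e^{-t_n}$. Normalize the coefficient vectors of these functions and pass to a convergent subsequence. Outside a finite set, the functions then converge locally uniformly in the chordal metric to a limit $r_n$. Since $\nu$ has no atoms,
\[
\int\min\bigl(1,|f-r_n|^2\bigr)\,d\nu\le9|\nu|e^{-2t_n}.
\]
In particular $r_n\not\equiv\infty$, so $r_n\in\RR_{k_n+q_n,q_n}$. Chebyshev's inequality gives~\eqref{eq:inmeasure}, and Proposition~\ref{prop:lower} gives $\hat m\ge m(s)$.
\end{proof}

If a product and a solve have fixed costs $C_P>0$ and $C_S>0$, the same proof shows that the least budget $C_Pk+C_Sq$ with $e_{k,q}\le\varepsilon$ is
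\[
\Bigl(\min_{s\ge0}\bigl(C_P\,s+C_S\,m(s)\bigr)+o(1)\Bigr)\log(1/\varepsilon)\qquad(\varepsilon\to0).
\]
Since $s+2m(s)=c(s)$ is nondecreasing, products cannot reduce the leading term unless $C_S>2C_P$. When $K$ is convex, Theorem~\ref{thm:query} also holds for the larger class of matrices whose field of values lies in $K$. The lower bound is inherited, and the upper bound loses only the factor $1+\sqrt2$ of~\cite{CP}.

\section*{AI disclosure statement}
This manuscript, including its proofs, was produced by the AI model Claude. It has not been refereed, and none of its results rely on numerical experiments.

\appendix
\section{Existence of balanced functions}\label{app:exist}
We prove Proposition~\ref{prop:exist}. Sobolev functions are taken to be quasicontinuous; see~\cite[Chapter~4]{HKM} for their basic properties. In particular, closed polar sets are removable for $H^1$, and $\capa(K,D^c)$ is the infimum of $\D(\phi)$ over functions that equal $1$ q.e.\ on $K$ and $0$ q.e.\ off $D$. The infimum is unchanged if $\phi$ is required to be nonnegative and in $C_c^\infty(D)$.

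\subsection{Existence of a minimizer}
Let $D$ be a bounded open set containing $K$, and let $g_{\overline D}$ be the Green function of $\overline D$ with pole at $\infty$. Up to a constant, $g-g_{\overline D}$ is the logarithmic potential of the difference of the two equilibrium measures. The equilibrium potential of $\overline D$ is constant on $K$, so computing the energy gives
\begin{equation}\label{eq:green}
\D(g-g_{\overline D})=\log\bigl(\capa(\overline D)/\capa(K)\bigr).
\end{equation}
Suppose that $D$ is admissible, and discard the components that miss $K$. The extension of $f$ defines a section of $\M_0$ over $D\setminus S$. Place a smooth test function for $\capa(K,D^c)$ on this section, and put $u_\infty=sg_{\overline D}$ and $u=0$ elsewhere. By~\eqref{eq:green}, $\inf J_s\le\Phi(s)<\infty$.

A truncated minimizing sequence is bounded in $H^1_\loc(\M)$. A subsequence converges weakly and a.e., so its limit is segregated. The condition on $K$ is convex and strongly closed, and $J_s$ is weakly lower semicontinuous. The limit is therefore a minimizer.

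\subsection{Local structure}
Let $u$ be a minimizer, and let $u_j$ be its restrictions to the sheets over a disk $B\Subset\Omega\setminus K$. Segregation gives $|\nabla U|^2=\sum_j|\nabla u_j|^2$ a.e. Since $g$ is harmonic on $B$, $u$ minimizes $\sum_j\D(u_j)$ on $B$ among segregated functions that agree with it near $\partial B$.

Composing all the $u_j$ with one compactly supported diffeomorphism of $B$ preserves segregation. Thus $\D(U)$ is stationary under such changes of variable. The Euler--Lagrange equation for these variations is $\bar\partial\varphi=0$, where $\varphi=(2\partial_zU)^2$ is the Hopf differential. By Weyl's lemma, $\varphi$ is holomorphic on $\Omega\setminus K$. Since $|\nabla U|^2=|\varphi|$, the functions $U$ and $u_j$ are locally Lipschitz. Near a point where $u_j>0$, the other sheets vanish and $u_j$ can be varied freely, so it is harmonic. This is case (a).

Suppose that $U=0$ and $\varphi\ne0$ at a point, and use the coordinate $x+iy=\int\sqrt\varphi\,dz$ on a square centered there. Then $U_y=0$ and $|U_x|=1$ a.e. Hence $U$ depends only on $x$, and it is affine on each interval where it is positive. It cannot vanish at both ends of such an interval, so its zero set is an interval. Since $|U_x|=1$ a.e., that interval is a point, and $U=|x|$. Each half of the square carries $u$ on a single sheet. If these were the same sheet, replacing $|x|$ by its harmonic extension on a small disk would lower the energy. This is case (b).

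\subsection{Behavior near $K$ and near infinity}
On $N$, consider the bounded nonnegative function
\[
a=(1-u\circ\iota)+(U-u\circ\iota)\in H^1_\loc(N).
\]
We have $\min(u\circ\iota,U-u\circ\iota)=0$ a.e., and hence q.e., so $a=0$ q.e.\ on $K$. Off $K$, the function $a$ is harmonic in case (a), equals $1\pm x$ or $1+|x|$ in case (b), and is locally constant where $\varphi\equiv0$. It is continuous at isolated zeros of $\varphi$, so it is subharmonic on $N\setminus K$.

Take a smoothly bounded open set $N_1$ with $K\subset N_1\Subset N$. By the weak maximum principle, $a$ is at most the harmonic function on $N_1\setminus K$ with boundary values $0$ on $K$ and $\sup a$ on $\partial N_1$. By regularity, $a\to0$ at $K$. Hence $u$ is continuous, and $U=u\circ\iota>0$ near $K$. There $U\le1$, with equality on $K$, and $U$ is harmonic off $K$. This proves (B1).

Every component of $\Omega\setminus K$ has boundary points on $K$. So if $\varphi\equiv0$ on such a component, then $U\equiv1$ there. Therefore (B2) holds, with $\Sigma$ the union of $S$ and the discrete set of common zeros of $U$ and $\varphi$.

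For $s=0$, (B3) is immediate. For $s>0$, let $U_0=U-u_\infty$ and $\psi=U_0+(sg-u_\infty)\ge0$. The local forms and (P2) show that $\psi$ is subharmonic on $\C\setminus K$. For large $R$, its mean over $|z|=R$ is convex in $\log R$. This mean is $O(\sqrt{\log R})$, because $\D(\psi)<\infty$, and so it is bounded. The sub-mean inequality on the disks $\{|\zeta-z|<|z|/2\}$ then shows that $\psi$ is bounded near $\infty$. Thus $u_\infty\ge sg-O(1)$, which proves (B3).

\subsection{The value of the minimum}
Take a smooth cutoff $\phi$ that equals $1$ near $K$ and is compactly supported in $\{u\circ\iota>0\}$, and lift it to $\M_0$ by $\iota$. For small real $\epsilon$, replacing $u$ by $u+\epsilon(u-\phi)$ on $\M_0$ preserves segregation and the condition on $K$. Differentiating at $\epsilon=0$ gives
\[
\D(u|_{\M_0})=\frac1{2\pi}\int\nabla U\cdot\nabla\phi=|\nu|.
\]

It remains to show that $\Phi(s)\le J_s(u)$. Over $\{U_0>0\}$, the points where $u>0$ define a single-valued meromorphic extension of $f$. Let $D$ be this open set with the poles removed. For $s>0$, it is bounded by (B3), so it is admissible, and $\capa(K,D^c)\le\D(U_0)=\D(u|_{\M_0})$. The functions $g-u_\infty/s$ and $g-g_{\overline D}$ agree q.e.\ on $\overline D$, and the second is harmonic on $\Ch\setminus\overline D$. By the Dirichlet principle and~\eqref{eq:green},
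\[
s^2\log\bigl(\capa(\overline D)/\capa(K)\bigr)\le\D(u_\infty-sg).
\]
Adding the two inequalities gives $\Phi(s)\le J_s(u)$. For $s=0$, we have $U_0=U$, and the admissible sets $D\cap\{|z|<R\}$ give $\Phi(0)\le\D(U)+\capa(K,\{|z|\ge R\})$. The last term tends to zero as $R\to\infty$. \qed

\begin{thebibliography}{99}\small

\bibitem{BSY} L.~Baratchart, H.~Stahl, and M.~Yattselev, \textit{$n$-th root optimal rational approximants to functions with polar singular set}, arXiv:2405.16308, 2024.

\bibitem{BW} L.~Batakci and H.~Wilber, \textit{A fast iterative solver for lopsided Sylvester matrix equations}, arXiv:2611.25245, 2026.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan, \textit{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024), article 29.

\bibitem{CTV} M.~Conti, S.~Terracini, and G.~Verzini, \textit{A variational problem for the spatial segregation of reaction-diffusion systems}, Indiana Univ. Math. J., 54 (2005), pp.~779--815.

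\bibitem{CP} M.~Crouzeix and C.~Palencia, \textit{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \textit{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{ES} A.~Eremenko and M.~Sodin, \textit{The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory}, St. Petersburg Math. J., 3 (1992), pp.~109--136.

\bibitem{GR} A.~A. Gonchar and E.~A. Rakhmanov, \textit{Equilibrium distributions and degree of rational approximation of analytic functions}, Math. USSR-Sb., 62 (1989), pp.~305--348.

\bibitem{GS} M.~Gromov and R.~Schoen, \textit{Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one}, Publ. Math. IH\'ES, 76 (1992), pp.~165--246.

\bibitem{HKM} J.~Heinonen, T.~Kilpel\"ainen, and O.~Martio, \textit{Nonlinear Potential Theory of Degenerate Elliptic Equations}, Oxford University Press, 1993.

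\bibitem{Ho} L.~H\"ormander, \textit{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{IT} M.-P. Istace and J.-P. Thiran, \textit{On the third and fourth Zolotarev problems in the complex plane}, SIAM J. Numer. Anal., 32 (1995), pp.~249--259.

\bibitem{LS} A.~L. Levin and E.~B. Saff, \textit{Optimal ray sequences of rational functions connected with the Zolotarev problem}, Constr. Approx., 10 (1994), pp.~235--273.

\bibitem{Pr} V.~A. Prokhorov, \textit{Product asymptotics for rows of the Walsh table on regular compact sets}, arXiv:2611.13409, 2026.

\bibitem{PS} V.~A. Prokhorov and E.~B. Saff, \textit{Rates of best uniform rational approximation of analytic functions by ray sequences of rational functions}, Constr. Approx., 15 (1999), pp.~155--173.

\bibitem{Ra} E.~A. Rakhmanov, \textit{Gonchar--Stahl's $\rho^2$-theorem and associated directions in the theory of rational approximation of analytic functions}, arXiv:1503.06620, 2015.

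\bibitem{RS} E.~A. Rakhmanov and S.~P. Suetin, \textit{Tschebyshev--Pad\'e approximations for multivalued functions}, arXiv:2106.01047, 2021.

\bibitem{Ran} T.~Ransford, \textit{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Sh} O.~Shamir, \textit{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{St85} H.~Stahl, \textit{Extremal domains associated with an analytic function I, II}, Complex Variables Theory Appl., 4 (1985), pp.~311--338.

\bibitem{St86} H.~Stahl, \textit{Orthogonal polynomials with complex-valued weight function I, II}, Constr. Approx., 2 (1986), pp.~225--251.

\bibitem{St89} H.~Stahl, \textit{General convergence results for rational approximants}, in Approximation Theory VI, Academic Press, 1989, pp.~605--634.

\end{thebibliography}

\end{document}
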